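# The Exact Rate of Gaussian Process Regression with a Learned Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process regression is commonly run with the Gaussian (squared exponential) kernel, whose amplitude and length scale are learned through the marginal likelihood. We determine the resulting error up to constant factors. For a regression function of smoothness $s$ on the $d$-dimensional cube, the error is $(\log n/n)^{s/(2s+d)}$ if the length scale is free. For regression, this proves the conjecture of van der Vaart and van Zanten (2009) that their rescaled prior loses a logarithmic factor, and it identifies that factor. If the length scale is bounded from below and $s>d/2$, the error is $(\log n/n)^{s/(2s+d+1)}$, so a full dimension is lost. One formula covers both cases and all cases in between. No fixed hyperprior improves either rate.

The proofs compare the Gaussian kernel with spaces of polynomials, uniformly over all amplitudes and length scales.

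## 1 Introduction

Gaussian processes are a standard tool for regression, emulation and Bayesian optimization. The default covariance is the Gaussian kernel $\tau\exp(-a^2|x-z|^2/2)$, with amplitude $\tau$ and inverse length scale $a$. These hyperparameters are usually learned from the data, either by maximizing the marginal likelihood or by equipping them with a prior (cf. Rasmussen and Williams [9]). The benchmark for both methods is the minimax rate $n^{-s/(2s+d)}$ for functions of $d$ variables with smoothness $s$ (cf. Stone [13]).

With fixed hyperparameters, the posterior may contract only logarithmically (van der Vaart and van Zanten [18]). The same authors showed in [17] that a Gamma prior on $a^d$ restores the minimax rate for every $s$, up to a power of $\log n$ with exponent larger than $1/2$. They conjectured that some logarithmic factor is necessary for this prior, and they left its exponent open.

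The closest results concern priors with an explicit eigenbasis. Castillo, Kerkyacharian and Picard [4] use the heat kernel of a compact manifold. They obtain the rate $(\log n/n)^{s/(2s+d)}$, with a matching lower bound in the white noise model. Hadji and Szabó [6] study a sequence model that imitates the Gaussian kernel, and find that the credible sets are too small. General tools based on prior mass are due to Castillo [3] and Rousseau and Szabó [10]. To our knowledge, the exact rate has remained unknown for the Gaussian kernel itself.

The amplitude raises a second question. For priors with polynomially decaying eigenvalues, the marginal likelihood can fail if the truth is much smoother than the prior (Wahba [19]). If the truth is rougher than the prior, learning the amplitude alone gives the minimax rate (Szabó, van der Vaart and van Zanten [14]; see also Liu and Li [8]). This suggests using an infinitely smooth kernel with a fixed length scale. Lin and Reimherr [7] prove that such a Gaussian kernel is indeed minimax optimal for a suitable regularization parameter, which corresponds to an exponentially large amplitude. The question is whether the marginal likelihood finds this amplitude.

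We answer both questions with matching upper and lower bounds. Up to a constant, twice the negative log marginal likelihood is

$$
\mathcal L=\min_{g}\Big\{\frac1v\sum_{i=1}^n\big(y_i-g(x_i)\big)^2+\frac1\tau\|g\|_a^2\Big\}+\log\det(vI+\tau K_a),
$$

where $v$ is the noise variance, $K_a$ the kernel matrix and $\|\cdot\|_a$ the norm of the reproducing kernel Hilbert space (RKHS). We show that every competitive choice of hyperparameters acts like a fit by polynomials of some degree $m$. Each of the $m^d$ coefficients adds one unit of variance, but the determinant charges about $\log n+m\log(1+m/a^2)$ for it. The marginal likelihood therefore selects too small a degree. The loss is logarithmic if $a$ is free, and it amounts to one dimension if $a$ is bounded.

**Outline of the paper.** Section 2 describes the model. Section 3 states the rates for empirical and hierarchical Bayes, and a lower bound for arbitrary hyperpriors. Section 4 discusses what remains open, and Section 5 contains the proofs.

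## 2 Preliminaries and notation

Let $\mathcal X=[0,1]^d$. We observe $y_i=f(x_i)+\varepsilon_i$ for $i=1,\dots,n$. The $x_i\in\mathcal X$ are independent with a density $p$ satisfying $0<p_{\min}\le p\le p_{\max}<\infty$. The $\varepsilon_i$ are standard normal, and independent of each other and of the design. Their unit variance is a normalization, which the procedures need not know.

We write $\mathbf g=(g(x_i))_{i\le n}$ for the values of a function $g$, and $|\cdot|$ for the Euclidean norm. The empirical norm is $\|g\|_n=|\mathbf g|/\sqrt n$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to Lebesgue measure on $\mathcal X$.

Let $k_a(x,z)=\exp(-a^2|x-z|^2/2)$, and let $\mathcal H_a$ be its RKHS on $\mathbb R^d$. The norm has two standard descriptions (cf. Steinwart, Hush and Scovel [12] for the second):

$$
\|g\|_a^2=c_d\,a^d\int|\hat g(\omega)|^2e^{|\omega|^2/(2a^2)}\,d\omega,\qquad
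\Big\|e^{-a^2|x|^2/2}\sum_\nu q_\nu x^\nu\Big\|_a^2=\sum_\nu\frac{q_\nu^2\,\nu!}{a^{2|\nu|_1}}. \tag{2.1}
$$

By the second formula and the Cauchy–Schwarz inequality, every $g\in\mathcal H_a$ is entire, with

$$
|g(z)|\le\|g\|_a\,e^{a^2|\operatorname{Im}z|^2},\qquad z\in\mathbb C^d. \tag{2.2}
$$

A hyperparameter is a triple $\theta=(\tau,a,v)$. It specifies a centered Gaussian prior with covariance $\tau k_a$ and a noise variance $v\in[v_0,v_1]$, where $0<v_0\le1\le v_1<\infty$. Known noise is the case $v_0=v_1=1$. With $K_a=(k_a(x_i,x_l))_{i,l\le n}$, set

$$
T_\theta=(vI+\tau K_a)^{-1},\qquad S_\theta=I-vT_\theta,\qquad \mathcal L(\theta)=y^\top T_\theta y-\log\det T_\theta .
$$

The marginal likelihood is $(2\pi)^{-n/2}e^{-\mathcal L(\theta)/2}$. We denote the posterior given $\theta$ by $\Pi_\theta$ and its mean by $\hat f_\theta$. For $z\in\mathbb R^n$,

$$
z^\top T_\theta z=\min_{g\in\mathcal H_a}\ \frac{|z-\mathbf g|^2}{v}+\frac{\|g\|_a^2}{\tau}. \tag{2.3}
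$$

For $z=y$ the minimizer is $\hat f_\theta$, and its vector of values is $S_\theta y$. The posterior covariance is the reproducing kernel of $\mathcal H_a$ under the norm

$$
\|g\|_\theta^2=\frac{|\mathbf g|^2}{v}+\frac{\|g\|_a^2}{\tau}, \tag{2.4}
$$

and on the design it equals $vS_\theta$.

Partition $\mathcal X$ into $J^d$ cubes of side $1/J$. The space $\mathcal P_{J,M}$ consists of the functions which, on each cube, are polynomials of degree less than $M$ in each variable. We put $E_M(f)=\min_{q\in\mathcal P_{1,M}}\|f-q\|_2$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed parameters of the model, the assumptions and the hyperprior, but not on $n$, $\theta$ or the data.

## 3 Main results

We measure smoothness in the Hölder–Zygmund space $B^s_{\infty,\infty}$. It equals the Hölder space $C^s$ if $s$ is not an integer, and contains it otherwise.

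**Assumption 1.** The function $f$ is the restriction of some $F\in B^s_{\infty,\infty}(\mathbb R^d)$ with support in $[-1,2]^d$ and norm at most $B$. Moreover, $\|f\|_2\ge b_0>0$.

The lower bounds require that $f$ is not smoother than stated.

**Assumption 2.** There is $b_1>0$ such that $E_M(f)\ge b_1M^{-s}$ for all $M\in\mathbb N$.

Let $A=A_n\in(0,\infty]$ satisfy $\inf_nA_n>0$. The set $\Theta_A$ consists of all $\theta$ with $\tau>0$, $0<a\le A$ and $v\in[v_0,v_1]$. Thus $1/A$ is the smallest admissible length scale, and $A=\infty$ imposes no constraint. Define

$$
\psi(j,a)=j\log\Big(1+\frac{j}{a^2}\Big),\qquad \psi(j,\infty)=0 .
$$

Let $m=m_n$ be the unique positive solution of

$$
m^{2s+d}\,W=n,\qquad\text{where } W=\log n+\psi(m,A). \tag{3.1}
$$

The rate will be $m^{-s}$. For $A\asymp n^\alpha$, with $\alpha=\infty$ meaning $A=\infty$, equation (3.1) gives

$$
m^{-s}\asymp
\begin{cases}
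(\log n/n)^{\frac{s}{2s+d+1}}, & 0\le\alpha<\frac1{2(2s+d+1)},\\[1mm]
n^{-\frac{(1+2\alpha)s}{2s+d+2}}, & \frac1{2(2s+d+1)}\le\alpha<\frac1{2s+d},\\[1mm]
(\log n/n)^{\frac{s}{2s+d}}, & \frac1{2s+d}\le\alpha\le\infty .
\end{cases} \tag{3.2}
$$

In the next two theorems, $\|\cdot\|$ is either of the norms $\|\cdot\|_2$ and $\|\cdot\|_n$. The posterior spread is $V_\theta=\int\|g-\hat f_\theta\|^2\,\Pi_\theta(dg)$.

**Theorem 3.1** (Maximum marginal likelihood). *Let Assumption 1 hold with $s>d/2$, and let $\hat\theta\in\Theta_A$ satisfy $\mathcal L(\hat\theta)\le\inf_{\Theta_A}\mathcal L+1$. With probability at least $1-C/n$,*

$$
\|\hat f_{\hat\theta}-f\|\le Cm^{-s}\qquad\text{and}\qquad V_{\hat\theta}\le Cm^{-2s}/W .
$$

*If Assumption 2 also holds, then $\|\hat f_{\hat\theta}-f\|\ge cm^{-s}$ with probability at least $1-C/n$.*

For hierarchical Bayes, $\theta$ receives a hyperprior. We write $\Pi(\cdot\mid\mathcal D_n)$ for the posterior of the regression function given the $n$ observations.

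**Theorem 3.2** (Hierarchical Bayes). *Let Assumption 1 hold. Let $\tau$, $a$ and $v$ be independent under the hyperprior, where $v$ is known or has a density bounded from below on $[v_0,v_1]$. Consider either of the following cases.*

1. *The amplitude $\tau$ is a fixed constant, $a^d$ is Gamma distributed, $A=\infty$, and $s>0$ is arbitrary.*
2. *The amplitude $\tau$ is inverse Gamma distributed, $a^d$ has a Gamma distribution conditioned on $a\le A$, and $s>d/2$.*

*Then, with probability at least $1-C/n$,*

$$
\Pi\big(\|g-f\|\le Cm^{-s}\mid\mathcal D_n\big)\ge1-C/W .
$$

*If Assumption 2 also holds, then with probability at least $1-C/n$,*

$$
\Pi\big(cm^{-s}\le\|g-f\|\le Cm^{-s}\mid\mathcal D_n\big)\ge1-C/W .
$$

Case 1 is the prior of van der Vaart and van Zanten [17]. Its rate is exactly $(\log n/n)^{s/(2s+d)}$, which improves their upper bound and confirms their conjecture in the present model.

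The next theorem shows that no other hyperprior removes the loss, even one tailored to $s$ or to $f$.

**Theorem 3.3** (Arbitrary hyperpriors). *Let the noise variance be known, and let $f$ satisfy Assumptions 1 and 2 for some $s>0$. Take any probability distribution for $(\tau,a)$ that does not depend on $n$, and put $R_n=\mathbb E\int\|g-f\|_2^2\,\Pi(dg\mid\mathcal D_n)$. Then*

$$
\limsup_{n\to\infty}\ (n/\log n)^{\frac{2s}{2s+d}}\,R_n>0 .
$$

*If $a$ is bounded under the hyperprior, then*

$$
\limsup_{n\to\infty}\ (n/\log n)^{\frac{2s}{2s+d+1}}\,R_n>0 .
$$

All three theorems are proved in Section 5.

**Remark 3.4** (Fixed length scale). Theorem 3.1 and case 2 of Theorem 3.2 also hold, with the same proofs, if $a$ is frozen at a constant $A$. The error is then of order $(\log n/n)^{s/(2s+d+1)}$. By [7], the same family of posterior means contains a minimax optimal estimator. The lost dimension is therefore caused by the selection rule.

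**Remark 3.5** (Credible sets). In Theorem 3.1, the ball around $\hat f_{\hat\theta}$ with any fixed credibility has radius $O(m^{-s}/\sqrt W)$, by Markov's inequality. Under Assumption 2 it misses $f$ with probability tending to one, even after inflation by a factor $o(\sqrt W)$. For a free length scale, $\sqrt W=\sqrt{\log n}$. This is the effect that Hadji and Szabó [6] found in their sequence model. For bounded $A$, the factor $\sqrt W$ grows like a power of $n$.

**Remark 3.6** (Functions satisfying both assumptions). Fix an integer $r>s$ and put $z=2x_1-1$. Let $u_\ell(x)=(1-z^2)^r\cos(\ell\arccos z)$, extended by zero for $|z|>1$. Bernstein's inequality for algebraic polynomials gives $|\partial_1^iu_\ell|\le C\ell^i$ for $i\le r$. Hence $f=\sum_{k\ge0}2^{-ks}u_{2^k}$, cut off smoothly in the other variables outside $\mathcal X$, lies in $B^s_{\infty,\infty}$.

For $\ell=2^k>4r+4$, consider the function $\sqrt{1-z^2}\cos(\ell\arccos z)$. The substitution $z=\cos\varphi$ shows that it is orthogonal in $L^2(\mathcal X)$ to $\mathcal P_{1,\ell-2}$ and to all terms of the series except $u_\ell$. Its inner product with $u_\ell$ is a positive constant. Thus $E_{\ell-2}(f)\ge c\ell^{-s}$, and both assumptions hold.

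Theorems 3.1 and 3.2 use Assumption 2 only at one degree $M\asymp m$, which does not depend on $b_1$. Their lower bounds therefore also apply to $1+\ell^{-s}u_\ell$ with $\ell=M+2$. These functions stay in a classical Hölder ball even when $s$ is an integer.

## 4 Summary and future research

Equation (3.1) gives the error of Gaussian process regression when the Gaussian kernel is learned through the marginal likelihood. The method always misses the minimax rate. It loses a logarithm if the length scale is free, and a dimension if the length scale is bounded from below. The same factor $W$ forces the credible sets to be too small.

Several questions remain. We treat regression with Gaussian noise and random design, whereas [17] also covers fixed designs, classification and density estimation. For unbounded amplitudes we need $s>d/2$ to pass between the empirical norm and the $L^2$ norm. It is also natural to ask for the analogue of $\psi$ for other smooth kernels, such as the inverse multiquadric.

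## 5 Proofs

We first compare $\mathcal H_a$ with polynomials and with band-limited functions. This gives two-sided bounds on the spectrum of $K_a$ for all $a$ at once. We then replace $\mathcal L$ by its expectation over the noise and show that all near-minimizers act like polynomial fits of degree $O(m)$. The general scheme of locating the hyperparameter first and then bounding the error uniformly follows [14] and [10].

Throughout, Assumption 1 holds and $n$ is sufficiently large. Put

$$
N=m^dW=nm^{-2s},\qquad \bar a=\max(a,1),\qquad \gamma=\frac1{2s+d+3}.
$$

The function $\psi$ increases in $j$ and decreases in $a$. For $t\ge1$,

$$
t\,\psi(j,a)\le\psi(tj,a)\le t^2\psi(j,a),\qquad \psi(j,a/t)\le t^2\psi(j,a),\qquad \psi(j,a)\le j^2/a^2 . \tag{5.1}
$$

Moreover, $\psi(j,a)\ge j^2/(2a^2)$ if $j\le a^2$. From (3.1) and the last bound in (5.1),

$$
n^\gamma\le m\le n^{1/(2s+d)},\qquad\text{hence}\qquad \log n=o(N),\quad N\le n^{1-2s\gamma}. \tag{5.2}
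$$

### 5.1 Approximation in the Gaussian RKHS

**Lemma 5.1** (Polynomials). *Let $J,M\in\mathbb N$ and $\psi(M,a/J)\ge1$. There is a linear map $P\colon\mathcal H_a\to\mathcal P_{J,M}$ with*

$$
\|g-Pg\|_\infty\le CM^de^{-\psi(M,a/J)/4}\,\|g\|_a .
$$

*Proof.* Let $\|g\|_a=1$ and $\beta=a/J$. On a cube of the partition with center $x_0$, put $G(\varphi)=g\big(x_0+\cos\varphi/(2J)\big)$, where the cosine acts on each coordinate. The cosine series of $G$ is the Chebyshev series of $g$ on this cube. Let $Pg$ be its truncation to the indices with $|\nu|_\infty<M$.

Consider an index with $|\nu|_\infty=r\ge M$. In a coordinate where $\nu_i=r$, shift the contour of the coefficient integral by $t>0$ in the imaginary direction. By (2.2), the coefficient has modulus at most $2^d\exp(\beta^2\sinh^2(t)/4-rt)$.

Choose $e^{2t}=1+u$ with $u=r/\beta^2$. Then $rt=\psi(r,\beta)/2$ and

$$
\sinh^2t=\frac{u^2}{4(1+u)}\le\frac{u\log(1+u)}4 .
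$$

So the coefficient is at most $2^de^{-7\psi(r,\beta)/16}$. Since $\psi(r,\beta)\ge(r/M)\psi(M,\beta)$ and $\psi(M,\beta)\ge1$, this is at most $2^de^{-\psi(M,\beta)/4}e^{-3r/(16M)}$. At most $d(r+1)^{d-1}$ indices have $|\nu|_\infty=r$, and summing over $r\ge M$ proves the lemma. ∎

We say that $(J,M)$ *resolves* $\theta$ if $M\le n$ and

$$
\psi(M,a/J)\ge2\log(1+\tau)+(4d+10)\log n .
$$

In that case Lemma 5.1 gives

$$
\|g-Pg\|_\infty^2\le n^{-4}\,\|g\|_a^2/\tau\qquad\text{for all } g\in\mathcal H_a. \tag{5.3}
$$

The next lemma goes in the opposite direction and involves the same function $\psi$.

**Lemma 5.2** (Band-limited functions). *Let $j\ge1$ and $a>0$. For every real $G\in L^2(\mathbb R^d)$ with spectrum in $[-j,j]^d$ there is $g\in\mathcal H_a$, depending linearly on $G$, such that*

$$
\|G-g\|_\infty\le Ce^{-j}\|G\|_{L^2(\mathbb R^d)},\qquad \|g\|_a^2\le C\bar a^de^{C\psi(j,a)}\|G\|_{L^2(\mathbb R^d)}^2 .
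$$

*Proof.* Normalize $\|G\|_{L^2(\mathbb R^d)}=1$. If $j\le a^2$, take $g=G$. The first formula in (2.1) gives $\|g\|_a^2\le Ca^de^{dj^2/(2a^2)}\le Ca^de^{d\psi(j,a)}$.

Now let $j>a^2$. Fourier inversion shows that $G$ is entire, with $|G(z)|\le Cj^{d/2}e^{j|\operatorname{Im}z|_1}$. The function $\exp(a^2\sum_iz_i^2/2)\,G(z)$ is therefore bounded by $e^{C_0j}$ on the polydisc of radius $e$. By Cauchy's estimate, its Taylor coefficients satisfy $|q_\nu|\le e^{C_0j-|\nu|_1}$. Put $r=\lceil2(C_0+1)j\rceil$ and

$$
g(x)=e^{-a^2|x|^2/2}\sum_{|\nu|_1\le r}q_\nu x^\nu .
$$

On $\mathcal X$ we have $|G-g|\le e^{C_0j-r/2}\sum_\nu e^{-|\nu|_1/2}\le Ce^{-j}$.

For $|\nu|_1\le r$ we have $\nu!\le r^{|\nu|_1}$, and also $r\ge a^2$. The second formula in (2.1) thus gives $\|g\|_a^2\le Ce^{2C_0j}(r/a^2)^r$. This is at most $Ce^{C\psi(j,a)}$, because $\psi(j,a)\ge j\max\{\log2,\log(j/a^2)\}$. ∎

We will apply Lemma 5.2 to smooth truncations of the extension $F$ of $f$. Fix a smooth even function $0\le\eta\le1$ that is supported in $[-1,1]^d$ and equals one near the origin. Define $F_j$ by $\hat F_j(\omega)=\eta(\omega/j)\hat F(\omega)$. For $j\ge1$,

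$$
\|F-F_j\|_\infty\le Cj^{-s},\qquad \int|\hat F_j(\omega)|^2(1+|\omega|)^s\,d\omega\le C. \tag{5.4}
$$

The first bound follows from the Littlewood–Paley description of $B^s_{\infty,\infty}$. The second holds because its elements with support in a fixed compact set embed into the Sobolev space $H^{s/2}$ (cf. Triebel [15]).

### 5.2 The kernel matrix

Let $\mathcal C_j$ be the span of the functions $\prod_i\cos(\pi\nu_ix_i)$ with $\nu\in\{0,\dots,j-1\}^d$.

Dommel [5] combined the bound $M^{2d}$ on the Legendre reproducing kernel with polynomial approximation of smooth kernels. This allows empirical and population quantities to be compared at exponentially small regularization. We use the same device in Lemma 5.3(i) and Proposition 5.8(ii), in a form that is uniform in $a$.

**Lemma 5.3** (The design). *With probability at least $1-C/n$, the following hold.*

(i) *We have $c\|q\|_2\le\|q\|_n\le C\|q\|_2$ for all $q\in\mathcal P_{J,M}$ with $J^dM^{2d}\le n/\log^2n$, and for all $q\in\mathcal C_j$ with $j^d\le n/\log^2n$.*

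(ii) *We have $|x_i-x_l|\ge n^{-3}$ for $i\ne l$, and $\|f\|_n\ge c$.*

*Proof.* Let $\phi(x)$ be the vector of an $L^2(\mathcal X)$-orthonormal basis of one of these spaces. The orthonormal Legendre polynomial of degree $\ell$ on $[0,1]$ is bounded by $\sqrt{2\ell+1}$. Hence $|\phi|^2\le J^dM^{2d}$ for $\mathcal P_{J,M}$. For $\mathcal C_j$ we have $|\phi|^2\le(2j)^d$. In both cases $|\phi|^2$ and the dimension are at most $R=2^dn/\log^2n$.

The eigenvalues of $\mathbb E\,\phi(x_1)\phi(x_1)^\top$ lie in $[p_{\min},p_{\max}]$. By the matrix Chernoff inequality (Tropp [16, Theorem 1.1]), those of $n^{-1}\sum_i\phi(x_i)\phi(x_i)^\top$ lie in $[p_{\min}/2,2p_{\max}]$, except with probability $2Re^{-np_{\min}/(8R)}$. A union bound over at most $2n^2$ spaces proves (i).

Part (ii) follows from a union bound over pairs and from Hoeffding's inequality. ∎

In the rest of Sections 5.2–5.4 we fix a design with these properties, and probabilities refer to the noise. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K_a$. Let $Q_M$ be the orthogonal projection of $\mathbb R^n$ onto $\{\mathbf q:q\in\mathcal P_{1,M}\}$.

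**Lemma 5.4** (The spectrum). *There are constants $j_0$ and $C_1\ge1$ such that the following hold for all $\theta$.*

(i) *We have $\lambda_1\le C(n\bar a^{-d}+\log^2n)$.*

(ii) *For integers $j\ge j_0$ with $j^d\le n/\log^2n$, we have $\lambda_{j^d}\ge c\,n\bar a^{-d}e^{-C_1\psi(j,a)}$.*

(iii) *If $(1,M)$ resolves $\theta$, then*

$$
\log\det(I+\tau K_a)\le M^d\log(1+\tau n)+1\qquad\text{and}\qquad S_\theta\preceq Q_M+n^{-2}I .
$$

*Proof.* (i) For $a<1$, use $\lambda_1\le\operatorname{tr}K_a=n$. For $a\ge1$, let $J$ be the integer part of $\min\{a,(n/\log^2n)^{1/d}\}$. By Lemma 5.3(i) with $M=1$, each of the $J^d$ cubes contains at most $CnJ^{-d}$ design points. Since $k_a\le k_J$, summing over the cubes bounds every row sum of $K_a$ by $CnJ^{-d}$.

(ii) For $q\in\mathcal C_j$, put $G=q\chi$, where $\chi(z)=\prod_{i\le d}\sin(z_i)/z_i$. The spectrum of $G$ lies in $[-4j,4j]^d$. The function $q$ has the same $L^2$ norm on all integer translates of $\mathcal X$, so $\|G\|_{L^2(\mathbb R^d)}\le C\|q\|_2$. Moreover, $\chi\ge(\sin1)^d$ on $\mathcal X$.

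Let $g$ be the approximation of $G$ from Lemma 5.2. If $j_0$ is large enough, Lemma 5.3(i) and (5.1) give

$$
\|g\|_n\ge(c-Ce^{-4j})\|q\|_2\ge\tfrac c2\|q\|_2,\qquad \|g\|_a^2\le C\bar a^de^{C_1\psi(j,a)}\|q\|_2^2 .
$$

These functions $g$ form a subspace of dimension $j^d$, on which $|\mathbf g|^2\ge cn\bar a^{-d}e^{-C_1\psi(j,a)}\|g\|_a^2$. The sampling operator $U\colon g\mapsto\mathbf g$ satisfies $UU^*=K_a$. The claim follows from the min–max principle.

(iii) By (5.3), $\tau\|(I-Q_M)U\|_{\rm op}^2\le n^{-3}$. Splitting $z=Q_Mz+(I-Q_M)z$ in $\|U^*z\|_a^2$ gives

$$
\tau K_a\preceq2\tau nQ_M+2n^{-3}I .
$$

Thus $\tau\lambda_i\le2n^{-3}$ for $i>M^d$, while $\tau\lambda_i\le\tau n$ for all $i$. This bounds the determinant. The bound on $S_\theta$ follows by applying the operator monotone function $t\mapsto t/(v+t)$ to the last display. ∎

### 5.3 The marginal likelihood

Let $h(t)=t-1-\log t\ge0$. The expectation of $\mathcal L(\theta)-|\varepsilon|^2$ over the noise is

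$$
D(\theta)=\mathbf f^\top T_\theta\mathbf f+\sum_{i=1}^nh\Big(\frac1{v+\tau\lambda_i}\Big). \tag{5.5}
$$

This is twice the Kullback–Leibler divergence between the true law of $y$ and its marginal law under $\theta$.

**Lemma 5.5** (Uniform deviation). *With probability at least $1-C/n$, we have $|\varepsilon|^2\le2n$ and*

$$
\big|\mathcal L(\theta)-|\varepsilon|^2-D(\theta)\big|\le\tfrac12D(\theta)+C\log n\qquad\text{for all }\theta\text{ with }\tau\le e^{n^2}.
$$

*On the same event, $\mathcal L(\theta)-|\varepsilon|^2\ge n^2/2$ whenever $\tau>e^{n^2}$.*

*Proof.* We first construct a $(C/n)$-net of polynomial size, in the operator norm, for the matrices $T_\theta$ with $\tau\le e^{n^2}$. By the resolvent identity, each of the following changes moves $T_\theta$ by at most $C/n$.

- Raise $\tau$ to $n^{-2}$ if it is smaller. This changes $\tau K_a$ by at most $1/n$.
- Raise $a$ to $e^{-n^2}$ if it is smaller. This changes $\tau K_a$ by at most $dne^{-n^2}$.
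- Lower $a$ to $n^4$ if it is larger. By Lemma 5.3(ii), both kernel matrices are within $ne^{-n^2/2}$ of $I$, and hence $\tau\|T_\theta\|_{\rm op}\le2$.

We may therefore assume that $u=\log(\tau a^{-d})$ lies in $[-Cn^2,Cn^2]$. The matrix $T_\theta=(vI+e^ua^dK_a)^{-1}$ is Lipschitz in $(u,v)$, with a constant depending only on $v_0$. So we may round $u$ and $v$ to grids of step $1/n$.

The kernel $a^dk_a$ has spectral density $(2\pi)^{-d/2}e^{-|\omega|^2/(2a^2)}$, which increases with $a$. For fixed $(u,v)$, the curve $a\mapsto T_\theta$ is thus decreasing in the Loewner order. Two of its points are at distance at most $1/n$ if their traces differ by at most $1/n$. As the traces lie in $[0,n/v_0]$, we obtain a net with at most $Cn^6$ elements.

Next, $\mathcal L(\theta)-|\varepsilon|^2-D(\theta)=\Delta(T_\theta)$, where

$$
\Delta(T)=2\,\mathbf f^\top T\varepsilon+\varepsilon^\top(T-I)\varepsilon-\operatorname{tr}(T-I).
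$$

Put $\sigma(T)=|T\mathbf f|+\|T-I\|_F$. For a symmetric matrix $H$,

$$
|\varepsilon^\top H\varepsilon-\operatorname{tr}H|\le2\|H\|_F\sqrt t+2\|H\|_{\rm op}\,t
$$

with probability at least $1-2e^{-t}$ (cf. [2, Example 2.12]). Combine this with the Gaussian tail bound and a union bound. With probability at least $1-C/n$, we get $|\varepsilon|^2\le2n$ and

$$
|\Delta(T)|\le C\sigma(T)\sqrt{\log n}+C\log n
$$

on the net. The functions $\Delta$ and $\sigma$ are then $Cn$-Lipschitz, so the bound extends to all $T_\theta$ under consideration.

We have $|T_\theta\mathbf f|^2\le\mathbf f^\top T_\theta\mathbf f/v_0$, and $(t-1)^2\le Ch(t)$ on $(0,1/v_0]$. Hence $\sigma(T_\theta)^2\le CD(\theta)$, which proves the first claim. The second follows from $\lambda_1\ge1$, which gives $\mathcal L(\theta)\ge\log\tau+(n-1)\log v_0$. ∎

We now exhibit hyperparameters with $D(\theta)=O(N)$. The bound by an RKHS norm and a determinant is the one used by Seeger, Kakade and Foster [11]. Put

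$$
a_*=\min\Big\{A,\frac{\kappa m}{\sqrt{\log n}}\Big\},\qquad \kappa^2=\frac{4d}{s\gamma}.
$$

**Lemma 5.6** (Good hyperparameters). *There is a constant $C_2$ such that $D(\theta)\le CN$ whenever $a_*/2\le a\le a_*$, $|v-1|\le1/n$, and one of the following holds:*

(i) *$C_2W\le\log\tau\le C_2W+1$;*

(ii) *$A=\infty$ and $\tau$ equals a fixed constant.*

*Proof.* By (5.2), $\psi(m,\kappa m/\sqrt{\log n})\asymp\log n$. Together with (5.1), this gives $\psi(m,a)\asymp W$.

In case (i), let $g$ be the approximation of $F_m$ from Lemma 5.2. By (5.4), $\|f-g\|_\infty\le Cm^{-s}$. Since $\bar a^d\le n$, we have $\|g\|_a^2\le e^{C_2W}\le\tau$ for a suitable $C_2$.

In case (ii), take $g=F_m$. By (2.1) and (5.4),

$$
\|g\|_a^2\le Ca^d\sup_{|\omega|\le\sqrt d\,m}e^{|\omega|^2/(2a^2)}(1+|\omega|)^{-s}.
$$

For $|\omega|\le a$, the expression under the supremum is at most $\sqrt e$. For the remaining $\omega$ it is at most $n^{2d/\kappa^2}a^{-s}\le1$, since $a\ge n^{\gamma/2}$. Thus $\|g\|_a^2/\tau\le Ca^d\le CN$.

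In both cases, (2.3) yields $\mathbf f^\top T_\theta\mathbf f\le CN$. Because $|v-1|\le1/n$, the sum in (5.5) is at most $\log\det(I+\tau K_a)+3$. Finally, $\log(1+\tau)+\log n\le CW\le C\psi(m,a)$, so $(1,\lceil Cm\rceil)$ resolves $\theta$ by (5.1). Lemma 5.4(iii) bounds the log-determinant by $Cm^dW=CN$. ∎

### 5.4 Hyperparameters of small divergence

For a constant $\Lambda\ge1$, let

$$
\mathcal G_\Lambda=\{\theta\in\Theta_A: D(\theta)\le\Lambda N\}.
$$

The next proposition is the source of all lower bounds. It shows that no element of $\mathcal G_\Lambda$ can fit more than a polynomial of degree $O(m)$.

**Proposition 5.7** (Bound on the degree). *There is a constant $C_\Lambda\ge1$ such that $(1,\lceil C_\Lambda m\rceil)$ resolves every $\theta\in\mathcal G_\Lambda$. Moreover, $a\le m$ on $\mathcal G_\Lambda$.*

*Proof.* Let $\theta\in\mathcal G_\Lambda$. We use repeatedly that the $i$-th summand in (5.5) is nonnegative and at least $\log(\tau\lambda_i)-1$.

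*Step 1: the amplitude is not small.* By Lemma 5.3(ii),

$$
\Lambda nm^{-2s}\ge\mathbf f^\top T_\theta\mathbf f\ge\frac{cn}{v_1+\tau\lambda_1}.
$$

With (5.2), this gives $\tau\lambda_1\ge n^{s\gamma}$.

Suppose that $\bar a^d\ge n/\log^2n$. Then $\lambda_1\le C\log^2n$ by Lemma 5.4(i), and so $\tau\ge n^{s\gamma/2}$. Since $\operatorname{tr}K_a=n$, at least $n/(2\lambda_1)$ eigenvalues are at least $1/2$. Each contributes at least one to (5.5). Thus $D(\theta)\ge cn/\log^2n$, which contradicts (5.2).

Hence $\bar a^d<n/\log^2n$ and $\lambda_1\le Cn\bar a^{-d}$. It follows that

$$
r:=\log(n\tau\bar a^{-d})\ge\tfrac12s\gamma\log n. \tag{5.6}
$$

*Step 2: the amplitude is not large.* Let $j=\lceil tm\rceil$ with a constant $t\ge1$, and suppose that $r\ge2C_1\psi(j,a)$. By (5.2), Lemma 5.4(ii) applies and gives $\tau\lambda_i\ge ce^{r/2}$ for $i\le j^d$. In view of (5.6), each of these eigenvalues contributes at least $r/4$ to (5.5).

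Moreover, $r\ge\psi(m,A)$, because $j\ge m$ and $a\le A$. Together with (5.6), this gives $r\ge cW$, where $c$ does not depend on $t$. Thus $D(\theta)\ge ct^dN/4$. We fix $t$ so large that this exceeds $\Lambda N$, which is a contradiction. We conclude that

$$
r<2C_1\psi(j,a)\le8C_1t^2\psi(m,a).
$$

*Step 3: conclusion.* Since $\bar a^d\le n$, we have $\log\tau\le r$. By (5.6) and Step 2,

$$
\log(1+\tau)+\log n\le Ct^2\psi(m,a).
$$

The first claim now follows from (5.1). The same inequality gives $\log n\le Ct^2m^2/a^2$, so $a\le m$. ∎

**Proposition 5.8** (Error and spread). *Let $M=\lceil C_\Lambda m\rceil$. With probability at least $1-C/n$, the following hold for all $\theta\in\mathcal G_\Lambda$, with constants depending on $\Lambda$.*

(i) *We have $\|\hat f_\theta-f\|_n\le Cm^{-s}$ and $\|\hat f_\theta-f\|_2\ge E_M(f)-1/n$.*

(ii) *If $s>d/2$ or $\tau\le n$, then for both norms, and uniformly in $\theta$,*

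$$
cE_M(f)-o(m^{-s})\le\|\hat f_\theta-f\|\le Cm^{-s},\qquad V_\theta\le Cm^d/n .
$$

*Proof.* We work on the event where $|\varepsilon|^2\le2n$ and $|Q_M\varepsilon|^2\le2M^d+3\log n$. By the chi-square tail bound, it has probability at least $1-C/n$.

(i) The vector of values of $\hat f_\theta-f$ is $S_\theta\varepsilon-vT_\theta\mathbf f$. Since $vT_\theta\preceq I$, we have $|vT_\theta\mathbf f|^2\le v_1\Lambda N$. Proposition 5.7 and Lemma 5.4(iii) give

$$
|S_\theta\varepsilon|^2\le\varepsilon^\top S_\theta\varepsilon\le|Q_M\varepsilon|^2+1\le Cm^d\le CN .
$$

This proves the first bound.

By (2.3), $\|\hat f_\theta\|_a^2/\tau\le|y|^2/v_0\le Cn$. For every pair that resolves $\theta$, (5.3) therefore implies

$$
\|\hat f_\theta-P\hat f_\theta\|_\infty\le1/n. \tag{5.7}
$$

Applying this to the pair $(1,M)$ proves the second bound.

(ii) Choose

$$
(J,M')=\begin{cases}(1,\lceil m\log n\rceil)&\text{if } s>d/2,\\ (\lceil m\log n\rceil,\lceil\log^2n\rceil)&\text{otherwise.}\end{cases}
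$$

By (5.2), $J^dM'^{2d}\le n/\log^2n$, so the two norms are equivalent on $\mathcal P_{J,M'}$. The pair also resolves $\theta$. In the first case, this holds because $M'\ge M$. In the second, $a\le J$ gives $\psi(M',a/J)\ge M'\log2$, while $\tau\le n$.

The same space approximates $f$. Put $j=m(\log n)^{1/4}$. By (2.1) and (5.4), $F_j$ has norm at most $Cj^{d/2}$ in $\mathcal H_j$. In both cases $\psi(M',j/J)\ge c(\log n)^{3/2}$. By Lemma 5.1, $F_j$ is within uniform distance $1/n$ of $\mathcal P_{J,M'}$. Furthermore, $\|f-F_j\|_\infty=o(m^{-s})$ by (5.4).

Together with (5.7), this shows that $\hat f_\theta-f$ is within uniform distance $o(m^{-s})$ of an element of $\mathcal P_{J,M'}$. Lemma 5.3(i) now transfers each bound in (i) to the other norm.

It remains to bound the spread. Let $(g_k)$ be an orthonormal basis of $\mathcal H_a$ for the norm (2.4). The posterior variance at $x$ is $\sum_kg_k(x)^2$, so $V_\theta=\sum_k\|g_k\|^2$. For the empirical norm, Lemma 5.4(iii) gives

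$$
\sum_k\|g_k\|_n^2=\frac vn\operatorname{tr}S_\theta\le\frac{Cm^d}n .
$$

Let $P$ be the map belonging to $(J,M')$. By (5.3), the functional $g\mapsto(g-Pg)(x)$ has norm at most $n^{-2}$ with respect to (2.4). Thus $\sum_k(g_k-Pg_k)(x)^2\le n^{-4}$ for every $x\in\mathcal X$. Using Lemma 5.3(i) for each $Pg_k$, we obtain

$$
\sum_k\|g_k\|_2^2\le C\sum_k\|Pg_k\|_n^2+2n^{-4}\le C\sum_k\|g_k\|_n^2+Cn^{-4}\le\frac{Cm^d}n .
$$

This completes the proof. ∎

### 5.5 Proof of the main results

For a given $\Lambda$, we intersect the events of Lemma 5.3, Lemma 5.5 and Proposition 5.8. The intersection has probability at least $1-C/n$. On it, Lemma 5.5 and (5.2) give

$$
\mathcal L(\theta)-|\varepsilon|^2\ge\Lambda N/3\qquad\text{for all }\theta\in\Theta_A\setminus\mathcal G_\Lambda. \tag{5.8}
$$

The hyperparameters of Lemma 5.6 satisfy

$$
\mathcal L(\theta)-|\varepsilon|^2\le C_3N, \tag{5.9}
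$$

where $C_3$ does not depend on $\Lambda$.

*Proof of Theorem 3.1.* Take $\Lambda=3C_3+6$. By (5.8) and (5.9), $\hat\theta\in\mathcal G_\Lambda$. Proposition 5.8(ii) gives the upper bounds, because $m^d/n=m^{-2s}/W$. Under Assumption 2 we have $E_M(f)\ge cm^{-s}$, which gives the lower bound. ∎

For a hyperprior $\mu$ on $\Theta_A$, let

$$
Z_n=-\log\int e^{-(\mathcal L(\theta)-|\varepsilon|^2)/2}\,\mu(d\theta).
$$

This is the log-likelihood ratio between the true and the marginal law of the responses, given the design. By Bayes' formula and (5.8),

$$
\mu(\Theta_A\setminus\mathcal G_\Lambda\mid\mathcal D_n)\le e^{Z_n-\Lambda N/6}. \tag{5.10}
$$

*Proof of Theorem 3.2.* We bound the prior mass of the set in Lemma 5.6, using its part (ii) in case 1 and its part (i) in case 2.

- The condition on $v$ has probability at least $c/n$.
- Since $c\le a_*\le m$, the condition on $a$ has probability at least $e^{-Cm^d}$.
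- In case 2, the condition on $\tau$ has probability at least $e^{-CW}$, because the inverse Gamma density has a polynomial tail.

The mass is thus at least $e^{-CN}$, and (5.9) gives $Z_n\le CN$ with $C$ independent of $\Lambda$. For large $\Lambda$, the right side of (5.10) is at most $e^{-N}\le1/W$.

For $\theta\in\mathcal G_\Lambda$, Proposition 5.8(ii) applies, since $\tau\le n$ in case 1 and $s>d/2$ in case 2. For any fixed $\delta>0$, Markov's inequality gives

$$
\Pi_\theta\big(\|g-\hat f_\theta\|>\delta m^{-s}\big)\le\frac{C}{\delta^2W}.
$$

We also have $\|\hat f_\theta-f\|\le Cm^{-s}$, and $\|\hat f_\theta-f\|\ge cm^{-s}$ under Assumption 2. Take $\delta=c/2$ and integrate over the posterior of $\theta$. ∎

*Proof of Theorem 3.3.* Take $A=\infty$ for the first claim. For the second, let $A$ be a constant that bounds $a$. In both cases, (3.2) gives $m_n^{-2s}\asymp(\log n/n)^\beta$ with $\beta<1$. Suppose, contrary to the claim, that $R_n=o(m_n^{-2s})$.

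We bound $Z_n$ by the cumulative prediction risk, an argument that goes back to Barron [1]. Since $\mathbb Ee^{-Z_n}=1$, the negative part of $Z_n$ has expectation at most one. Restricting $\mu$ to a set of positive mass on which $\tau$ is bounded shows that $\mathbb EZ_n<\infty$ for every $n$. By Bayes' formula,

$$
Z_{n+1}-Z_n=-\log\int\exp\Big(\frac{\varepsilon_{n+1}^2-(y_{n+1}-g(x_{n+1}))^2}2\Big)\,\Pi(dg\mid\mathcal D_n).
$$

Jensen's inequality gives $\mathbb EZ_{n+1}-\mathbb EZ_n\le p_{\max}R_n/2$. Summing from a sufficiently large fixed index, we get

$$
\mathbb EZ_n\le C+C\sum_{2\le i<n}(\log i/i)^\beta\le CN .
$$

By Markov's inequality for the positive part, there is a constant $C_4$ such that $Z_n\le C_4N$ with probability at least $1/2$.

Take $\Lambda=6C_4+6$. With probability at least $1/3$, this bound on $Z_n$ holds together with (5.10) and Proposition 5.8. The posterior then gives mass at least $1/2$ to $\mathcal G_\Lambda$. For $\theta\in\mathcal G_\Lambda$, Jensen's inequality, Proposition 5.8(i) and Assumption 2 yield

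$$
\int\|g-f\|_2^2\,\Pi_\theta(dg)\ge\|\hat f_\theta-f\|_2^2\ge cm_n^{-2s}.
$$

Hence $R_n\ge cm_n^{-2s}/6$ for all large $n$, which contradicts $R_n=o(m_n^{-2s})$. ∎
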